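# Simultaneous Screening Trains Noisy Doubly Sparse Models at the Cost of Their Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening features and screening samples reinforce each other, but it has not been known what this synergy implies for the cost of training. We answer the question for an arbitrary $n\times d$ data matrix $X$ when the linear terms of the objective, such as regression labels, contain independent noise. Let $D$ be the effective dimension of $X$ at the noise level. We prove that a soft form of simultaneous screening leaves a matrix of effective dimension $\tilde O(D+1)$, however small the duality gap becomes. Doubly sparse models can therefore be trained to accuracy $\epsilon$ in time $\tilde O(\mathrm{nnz}(X)+(n+d)(D+1)^2)$ and polylogarithmically many passes. The dependence on $1/\epsilon$ and on the condition number is polylogarithmic, and no smoothing is required. When both costs and labels are noisy, the LP-based SVM is solved exactly within the same bound.

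**Keywords:** Safe screening, Safe keeping, Support vector machines, Linear programming, Smoothed analysis, Effective dimension

## 1 Introduction

A sparse support vector machine (SVM) has few *active* features and few *active* samples. Once these are known, together with the fixed values of the other variables, training is a small linear system. One would like the whole training process to cost little more than reading the data and solving a problem of that small dimension.

*Safe screening* pursues this aim by proving, from an approximate solution, that some variables are non-active. It was developed for features [1, 2] and for samples [3]. Shibagaki, Karasuyama, Hatano and Takeuchi [4] combined the two and discovered their *synergy*: each removed feature tightens the tests for samples, and conversely. They also introduced *safe keeping*, which certifies active variables. See [5, 6] for later developments.

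These results compare screening tests and give no improved bound on training time. Moreover, the radii of the safe spheres in [4] diverge as smoothing and ridge regularization vanish. In that limit the model is a linear program (LP).

In this paper we turn the synergy into a complexity theorem that includes this limit. The models of [4], with an optional linear term $c$ and a bound $R$, are

$$\min_{\|w\|_\infty\le R}\ \lambda\Big(\|w\|_1+\frac\beta2\|w\|_2^2\Big)+c^\top w+\frac1n\sum_{i=1}^n\max_{\alpha_i}\Big\{\alpha_i(y_i-x_i^\top w)-\kappa|\alpha_i|-\frac\gamma2\alpha_i^2\Big\}.\tag{1}$$

In regression, $\alpha_i\in[-1,1]$. In classification, $\alpha_i\in[0,1]$, $\kappa=0$, the class label is absorbed into $x_i$, and $y_i$ is the margin threshold. The case $\beta=\gamma=0$ is the LP-based SVM.

Suppose that the $y_i$ and $c_j$ are independent, with densities at most $1/(2\sigma_s)$ and $1/(2\sigma_f)$ respectively. A noise level of zero means that no density is assumed. Put

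$$D=\log\det\left(I+\frac{X^\top X/n}{\max\{\gamma,\sigma_s\}\,\max\{\lambda\beta,\sigma_f/R\}}\right).\tag{2}$$

Our main result is that, for every $X$, problem (1) can be solved to high accuracy in time

$$\tilde O\big(\mathrm{nnz}(X)+(n+d)(D+1)^2\big)$$

with high probability. Thus label noise does the work of smoothing, and noise in $c$ does the work of a ridge penalty. The accuracy may be far finer than the noise level. Two cases illustrate the bound.

- Take unsmoothed SV regression with $\|x_i\|_2\le1$, constant label noise, $c=0$ and $\lambda\beta\ge n^{-1/2}$. Then $D=O(\sqrt n)$, so for $d\ge n$ the time is $\tilde O(nd)$ on every such design. No artificial noise is added.
- Take the LP-based SVM, and let the $l$-th eigenvalue of $X^\top X/n$ be $O(l^{-a})$ with $a>1$. Then $D=O(1+(R/\sigma_s\sigma_f)^{1/a})$, even if $X$ has full rank.

General high-accuracy LP solvers take roughly matrix multiplication time [7], or $\tilde O(nd+\min\{n,d\}^{2.5})$ [8]. Faster SVM solvers use structure such as a low-rank factorization that is accurate at the target precision [9]. Smoothed analyses of LP [10, 11] have iteration bounds polynomial in the ambient dimension. Random data have been exploited for sample reduction in low-dimensional quantile regression [12], and the distribution of optimal margins enters the refined analysis of dual coordinate ascent [13]. Running times governed by effective dimension are known for ridge regression [14]. We know of no such bound for high-accuracy solution of unsmoothed SVMs or LPs.

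The intuition is as follows. At resolution $p$ times the noise level, about a fraction $p$ of the rows and of the columns remain undecided. Restricting both shrinks the Frobenius norm by $p$, which exactly offsets the finer resolution. Restricting one side gains only $\sqrt p$. The difficulty is that the undecided set depends on the noise and on the iterate. Theorem 3 handles all iterates at once.

Several tools are borrowed. Our weights adapt the Lewis weight iteration [15] and log-determinant weights [16] to a two-sided setting. Combining local norms with a low-rank part has precedent in matrix games [17]. Changing variables from noise to solution is standard in objective perturbation [18] and selective inference [19].

### 1.1 Notation and outline

We write $M_{i:}$ and $M_{:j}$ for rows and columns, $\|\cdot\|$ for Euclidean and spectral norms, and $\|x\|_\omega^2=\sum_k\omega_kx_k^2$. Reciprocals, maxima and inequalities of vectors are coordinatewise. The letter $C$ denotes absolute constants. Time is counted in real arithmetic operations.

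§2 gives the formulation and a safe region. §3 bounds the number of active variables. §4 contains the synergy theorem and the algorithm. §5 treats safe keeping and the LP case, and §6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem formulation

Let $N=n+d$, and split $\{1,\dots,N\}$ into features $\mathcal F$ and samples $\mathcal S$. For a fixed $M\in\mathbb R^{n\times d}$, we study

$$\min_w\max_\alpha\ \sum_{j\in\mathcal F}\big(h_j(w_j)+q_jw_j\big)-\alpha^\top Mw-\sum_{i\in\mathcal S}\big(h_i(\alpha_i)+q_i\alpha_i\big).\tag{3}$$

Here $h_k(t)=\frac{\mu_k}2t^2+\kappa_k|t|$ on an interval $[a_k,b_k]\ni0$ of length at most one, and $h_k=\infty$ elsewhere. We have $\mu_k,\kappa_k\ge0$.

The $q_k$ are independent, and $q_k$ has density at most $\phi_k$. The value $\phi_k=\infty$ means no assumption. We require

$$\theta_k:=\min\{\phi_k,1/\mu_k\}<\infty .$$

Dividing $w$ by $2R$ and $\alpha$ by $2$ puts (1) in this form, with $M=4RX/n$.

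Fix a failure probability $\delta$. Let $\Gamma\ge3$ bound $N$, $\|M\|_F$, $1/\delta$, and all finite numbers among $\kappa_k,\mu_k^{\pm1},\phi_k^{\pm1}$. Put $\Lambda=\log\Gamma$. The notation $\tilde O$ hides powers of $\log((\Gamma+\|q\|)/\epsilon)$. **Unless stated otherwise, all $\mu_k$ are positive.** Theorems 4 and 5 cover the zero case.

Write $z=(w,\alpha)$ and $h(z)=\sum_kh_k(z_k)$. Call $z$ feasible if $h(z)<\infty$. Define the *scores* $u(z)$ by

$$A=\begin{pmatrix}0&-M^\top\\M&0\end{pmatrix},\qquad u(z)=-(Az+q).$$

The solution $z^*$ is characterized by $u^*:=u(z^*)\in\partial h(z^*)$. We call $a_k,0,b_k$ the *kinks*. The active set is

$$B=\{k:z_k^*\notin\{a_k,0,b_k\}\}.$$

As in [4], a sample whose dual variable is at a bound is non-active. With $Y(z,u)=h(z)+h^*(u)-u^\top z\ge0$, the duality gap is $G(z)=Y(z,u(z))$.

### 2.2 Effective dimension

For $p\in\mathbb R_{\ge0}^N$, let $M_p=\mathrm{diag}(p_{\mathcal S})^{1/2}M\,\mathrm{diag}(p_{\mathcal F})^{1/2}$, with singular values $s_l$. Define

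$$\Phi(p)=\sum_l\log(1+s_l^2)=\log\det(I+\mathrm{diag}(p)A),\qquad D=\Phi(\theta).$$

For problem (1) this gives (2). Expansion in principal minors yields

$$e^{\Phi(p)}=\sum_T\det(A_{TT})\prod_{k\in T}p_k,\tag{4}$$

where $\det A_{TT}\ge0$ because $A$ is skew-symmetric. We use four elementary facts.

- **(F1)** $\Phi$ is monotone, and $\Phi(tp)\le t^2\Phi(p)$ for $t\ge1$.
- **(F2)** If the $p_k$ are independent, then $\mathbb Ee^{\Phi(p)}=e^{\Phi(\mathbb Ep)}$ by (4); compare [20].
- **(F3)** $\sum_l\min\{1,s_l^2\}\le2\Phi(p)$.
- **(F4)** If $p\le\Gamma$, setting one coordinate to zero lowers $\Phi$ by at most $\log(1+\Gamma^4)$. Indeed, it deletes a row or column of $M_p$ of squared norm at most $\Gamma^4$.

### 2.3 Safe regions from margins

The maximizer $\zeta_k(u)$ of $ut-h_k(t)$ is locally constant outside

$$Z_k=[-\kappa_k+\mu_ka_k,-\kappa_k]\cup[\kappa_k,\kappa_k+\mu_kb_k].$$

Define the *margin* $m_k(u)=\mu_k+\mathrm{dist}(u,Z_k)$. It is 1-Lipschitz, and $\{u:m_k(u)\le t\}$ has length at most $4t$. Margins give a safe ellipsoid that remains informative as $\mu\to0$.

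**Lemma 1.** *Let $z,y$ be feasible, $u=u(z)$, and $\tau\ge0$. Then*

$$\|z-z^*\|_{m(u^*)}^2\le2G(z),\tag{5}$$

$$\|y-z\|_{m(u)+\tau}^2\le4Y(y,u)+4G(z)+\|\tau\|_1 .\tag{6}$$

*For $y=z^*$, the right side of (6) is at most $8G(z)+\|\tau\|_1$.*

A large weight confines a coordinate to a short interval. Ordinary screening corresponds to an infinite weight, so we call the use of such weights *soft screening*. A total budget $\|\tau\|_1=O(G(z))$ can be spent on raising weights, at the price of a constant factor in the radius.

## 3 Double sparsity under noise

The effective dimension controls the size of the active set.

**Theorem 2.** *Let $\mathcal N=\{k:\phi_k<\infty\}$. For every $M$,*

$$\log\mathbb E\,2^{|B\cap\mathcal N|}\le4D+2\sum_{k\in\mathcal N}\phi_k\mu_k .$$

With noise on both sides and vanishing smoothing, there are thus $O(D+\log(1/\delta))$ active features and samples with probability $1-\delta$.

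The dependence on $D$ is tight up to a logarithm for every spectrum. Take $M=\mathrm{diag}(s_l)$, intervals $[0,1]$, $\kappa=0$ and $\mu\to0$. Let $q$ be uniform on $[0,1]$ for features and on $[-1,0]$ for samples. The $l$-th pair is then active with probability $\min\{1,s_l^2\}$.

## 4 Simultaneous soft screening

### 4.1 The synergy theorem

Theorem 2 concerns the optimum, whereas an algorithm sees only the margins of its current iterate. The next theorem shows that these margins always suffice.

**Theorem 3.** *Let $K_*=C\Lambda^7(D+\Lambda)$. With probability at least $1-\delta$, every feasible $z$ with $G(z)\le\Gamma^2$ admits $\tau\ge0$ such that*

$$\|\tau\|_1\le G(z),\qquad \Phi\left(\frac1{m(u(z))+\tau}\right)\le K_* .$$

By (F3), the data matrix rescaled by these weights is within any fixed spectral distance of a matrix of rank $O(K_*)$. This bound does not grow as $G(z)\to0$.

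Both kinds of margin are needed. Let $n=d$, $M=I/\sqrt n$, $\kappa=0$ and $\mu\le1/n$, with intervals $[0,1]$ and $q_k$ uniform on $[-\frac12,\frac12]$. Then $D\le1$. Suppose that feature margins are replaced by $\mu_j$ and that $\|\tau\|_1\le1$. At least $n/2$ diagonal positions have feature weight at most $3/n$ and sample weight at most $5$. The value of $\Phi$ is then $\Omega(n)$. The same happens if sample margins are ignored.

### 4.2 The algorithm

For weights $\omega>0$ and $\Omega=\mathrm{diag}(\omega)$, define

$$\Delta_i(\omega)=M_{i:}\big(\Omega_{\mathcal F}+M^\top\Omega_{\mathcal S}^{-1}M\big)^{-1}M_{i:}^\top,\qquad
\Delta_j(\omega)=M_{:j}^\top\big(\Omega_{\mathcal S}+M\Omega_{\mathcal F}^{-1}M^\top\big)^{-1}M_{:j}.$$

These replace the squared norms of the unscreened parts of rows and columns in [4]. Raising feature weights lowers each $\Delta_i$, and raising sample weights lowers each $\Delta_j$.

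Start from $z=\zeta(-q)$ and $K=1$, and set $\rho=1/400$. While $G:=G(z)>\epsilon$, perform the following round.

1. **Screen.** Put $m=m(u(z))$, $t=\Gamma^2$ and $\omega=\max\{m,t\}$. Until $t\le1/\Gamma$, halve $t$ and update
$$\omega\leftarrow\max\big\{m,\ t,\ \sqrt{(G/K)\Delta(\omega)}\big\},\tag{7}$$
using estimates of $\Delta$ within a factor of 4.
2. **Compress.** Find $\widehat M$ of rank $\tilde O(K)$ with $\|M_{1/\omega}-\widehat M\|\le\rho$. Form $L$ from $\Omega_{\mathcal S}^{1/2}\widehat M\Omega_{\mathcal F}^{1/2}$ as $A$ is formed from $M$.
3. **Solve.** Find $x$ and $e$ with $\|e\|_1\le G/4$ and
$$0\in\partial h(x)+Lx+(A-L)z+q+\rho\Omega(x-z)+e.\tag{8}$$
4. **Update.** If $G((z+x)/2)\le3G/4$, replace $z$ by $(z+x)/2$. Otherwise double $K$.

Appendix A.5 implements a round in time $\tilde O(\mathrm{nnz}(M)+NK^2)$. A round that exceeds its time budget is abandoned, and $K$ is doubled.

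**Theorem 4.** *Allow $\mu_k\ge0$, and let $0<\epsilon<1$. For every $M$, a feasible $z$ with $G(z)\le\epsilon$ can be computed, with probability at least $1-\delta$, in time*

$$\tilde O\big(\mathrm{nnz}(M)+N(D+1)^2\big).$$

*The method uses $O(\log^2(\Gamma/\epsilon))$ passes over $M$ and $\tilde O(N(D+1))$ words of working memory. It does not need to know $D$.*

The probability is over the noise and the algorithm's sketches. Every returned point is certified by its duality gap, whether or not the noise model holds.

## 5 Safe keeping and the LP-based SVM

Noise also keeps the optimum away from ties, so high accuracy leads to exact identification.

**Theorem 5.** *Suppose that every $\phi_k$ is finite. Each of the following is achieved with probability at least $1-\delta$, within the time bound of Theorem 4 for $\epsilon=\Gamma^{-C}$.*

*(a) If all $\mu_k>0$, every non-active variable is safely screened and every active variable is safely kept.*

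*(b) If all $\mu_k=0$, an exact saddle point of (3) is computed.*

Part (b) covers the LP-based SVM with perturbed costs and thresholds. The matrix is never perturbed, so its sparsity is retained.

## 6 Conclusions

We proved that simultaneous soft screening holds the effective dimension at its noise-level value throughout optimization, up to logarithms. High-accuracy training then reduces to polylogarithmically many passes and low-rank problems.

The result has three limits. If noise is added deliberately, it is the perturbed problem that is solved. If $D$ is comparable to $\min\{n,d\}$, general LP solvers have better bounds. Finally, we have not optimized the logarithmic factors, and we make no claim about practical speed.

## A Proofs

### A.1 Proof of Lemma 1

Fix a coordinate, and let $r=\mathrm{dist}(u_k,Z_k)$ and $\zeta_k=\zeta_k(u_k)$. Both $u_k\pm r$ belong to $\partial h_k(\zeta_k)$. By strong convexity and $|y_k-\zeta_k|\le1$, the $k$-th term of $Y(y,u)$ is at least

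$$r|y_k-\zeta_k|+\tfrac12\mu_k(y_k-\zeta_k)^2\ge\tfrac12m_k(u_k)(y_k-\zeta_k)^2 .$$

Hence $\|y-\zeta(u)\|_{m(u)}^2\le2Y(y,u)$. Apply this to $y$ and to $z$, and use $\|y-z\|_\tau^2\le\|\tau\|_1$. This proves (6).

Define

$$\mathrm{gap}(z,y)=h(z)-h(y)+\langle Az+q,z-y\rangle=G(z)-Y(y,u(z)).\tag{9}$$

This is convex in $z$, and its maximum over $y$ is $G(z)$. Skew-symmetry gives $\mathrm{gap}(z,z^*)=Y(z,u^*)$. Therefore $G(z)=Y(z,u^*)+Y(z^*,u(z))$. Both terms are nonnegative and $\zeta(u^*)=z^*$, so (5) and the last claim follow. ∎

### A.2 The law of the optimal solution

Put $H=\mathrm{diag}(\mu)+A$ and $\psi_k=\mathbf 1\{k\in B\}/\mu_k$. For a set $T$, define

$$j_T=\frac{\det H_{BB}}{\det H_{B\setminus T,B\setminus T}}\le e^{\Phi(\psi)}\prod_{k\in B\cap T}\mu_k.\tag{10}$$

The inequality holds because the numerator is $e^{\Phi(\psi)}\prod_B\mu_k$ and the denominator is at least $\prod_{B\setminus T}\mu_k$.

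For a non-active $k$ whose noise has density $f_k$, let $I_k(z)=-(Az)_k-\partial h_k(z_k)$ and $\pi_k=\int_{I_k(z^*)}f_k$.

**Lemma 6.** *Let $T\subseteq\mathcal N$, and condition on the $q_k$ outside $T$.*

*(a) Fix $T'\subseteq T$, a kink $t_k$ for each $k\in T\setminus T'$, and a Borel set $U\subseteq\prod_{k\in T'}[a_k,b_k]$. Then*

$$\mathbb E\,\frac{\mathbf 1\{B\cap T=T',\ z^*_{T\setminus T'}=t,\ z^*_{T'}\in U\}}{j_T\prod_{k\in T\setminus T'}\pi_k}\le\mathrm{vol}(U)\prod_{k\in T'}\phi_k .$$

*(b) Given also $z^*$, the scores $u_k^*$ for $k\in T\setminus B$ are independent, with densities at most $\phi_k/\pi_k$. All other scores are determined.*

*Proof.* A *pattern* assigns to each coordinate a kink or one of the intervals $(a_k,0)$ and $(0,b_k)$. Fix a pattern with $B\cap T=T'$. Its active coordinates satisfy

$$(Hz)_k+q_k+\kappa_k\,\mathrm{sign}(z_k)=0 .$$

The equations for $k\in B\setminus T$ make $z$ an affine function of $x=z_{T'}$. Those for $k\in T'$ then make $q_{T'}$ an affine function of $x$. By the Schur complement formula, its Jacobian determinant has absolute value $j_T>0$.

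The remaining optimality conditions are of two kinds. First, $x$ must lie in a set $\mathcal X$ that depends only on the pattern and on $q$ outside $T$. Second, $q_k\in I_k(z(x))$ for $k\in T\setminus T'$. On this pattern, $(x,q_{T\setminus T'})$ therefore has density

$$j_T\,\mathbf 1_{\mathcal X}(x)\prod_{k\in T'}f_k(q_k(x))\prod_{k\in T\setminus T'}f_k(q_k)\mathbf 1\{q_k\in I_k(z(x))\}.$$

For fixed $x$ this is a product, which proves (b).

For (a), integrate out $q_{T\setminus T'}$ and sum over the patterns with the prescribed $T'$ and $t$. Their sets $\mathcal X$ are disjoint, because fixing $z_T$ leaves a strongly convex–concave problem with a unique solution. ∎

### A.3 Proof of Theorem 2

For $T\subseteq\mathcal N$, let $\psi^{(T)}$ equal $1/\mu$ on $T\cup\mathcal N^c$ and zero elsewhere. Lemma 6(a) with $T'=T$, together with (10), gives

$$\Pr(B\cap\mathcal N=T)\le e^{\Phi(\psi^{(T)})}\prod_{k\in T}\phi_k\mu_k .$$

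Multiply by $2^{|T|}$ and sum. Apply (F2) to a random $T$ containing each $k\in\mathcal N$ independently with probability $2\phi_k\mu_k/(1+2\phi_k\mu_k)$. We obtain

$$\mathbb E2^{|B\cap\mathcal N|}\le e^{\Phi(\bar\psi)}\prod_{k\in\mathcal N}(1+2\phi_k\mu_k).$$

Here $\bar\psi_k=2\phi_k/(1+2\phi_k\mu_k)$ on $\mathcal N$ and $\bar\psi_k=1/\mu_k$ elsewhere. Since $\bar\psi\le2\theta$, (F1) finishes the proof. ∎

### A.4 Proof of Theorem 3

Call $k$ *noisy* if $\phi_k<1/\mu_k$, and condition throughout on the other $q_k$. We construct six events, each failing with probability at most $\delta/6$.

**Step 1: independent margins.** Set $\vartheta_k=4\phi_k/\pi_k$ if $k$ is noisy and non-active, and $\vartheta_k=4/\mu_k$ otherwise. Then $\vartheta\ge4\psi$ and $\vartheta\ge1/\Gamma$.

For a set $T$ of noisy coordinates, sum Lemma 6(a) over the at most $4^{|T|}$ choices of $(T',t)$. With (10) this gives

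$$\mathbb E\Big[e^{-\Phi(\psi)}\prod_{k\in T}\vartheta_k\Big]\le\prod_{k\in T}16\theta_k .$$

The bound extends to all $T$, since the other factors are the constants $4\theta_k$. By (4) and (F1), $\mathbb Ee^{\Phi(\vartheta)-\Phi(\psi)}\le e^{256D}$. Markov's inequality gives our first event:

$$\Phi(4\psi)-\Phi(\psi)\le\Phi(\vartheta)-\Phi(\psi)\le256D+\log(6/\delta).$$

Each singular value $s$ of $M_\psi$ is at most $\Gamma^2$, so

$$\log(1+s^2)\le C\Lambda\min\{1,s^2\}\le C\Lambda\log\frac{1+16s^2}{1+s^2}.$$

Summing bounds $\Phi(\psi)$, and hence

$$\Phi(\vartheta)\le K_1:=C\Lambda(D+\Lambda).$$

Condition on a value of $z^*$ satisfying this. By Lemma 6(b), for every fixed $v$ the variables $m_k(u_k^*+v_k)$ are independent. Each is at least $1/\Gamma$, and is at most $t$ with probability at most $\vartheta_kt$. Thus

$$\mathbb E\frac1{m_k(u_k^*+v_k)}\le\int_0^\Gamma\min\{1,\vartheta_k/s\}\,ds\le3\Lambda\vartheta_k.\tag{11}$$

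**Step 2: score changes are nearly spanned by a few columns.** Let $m^*=m(u^*)$ and

$$V=\mathrm{diag}(\vartheta_{\mathcal S})^{1/2}M\,\mathrm{diag}(m^*_{\mathcal F})^{-1/2}.$$

By (11), (F1)–(F3) and Markov's inequality, on a second event the singular values of $V$ satisfy

$$\sum_l\min\{1,s_l^2\}\le K_2:=C\Lambda^2K_1 .$$

We select columns by ridge leverage sampling [21]. Include $j$ in $T$ independently with probability

$$p_j=\min\{1,16\Lambda\,V_{:j}^\top(I+VV^\top)^{-1}V_{:j}\}.$$

Then $\mathbb E|T|\le16\Lambda K_2$.

The matrix Chernoff bound [22] concerns independent positive semidefinite $n\times n$ matrices of norm at most $b$ whose means sum to $I$. Their sum is $\succeq I/2$ except with probability $ne^{-1/(8b)}$. Apply it after normalizing by $I+VV^\top$ and splitting deterministic terms into small pieces. It follows that some $T$ with $|T|\le32\Lambda K_2$ satisfies

$$I+\sum_{j\in T}V_{:j}V_{:j}^\top/p_j\succeq\tfrac12(I+VV^\top).$$

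Take the first such $T$ in a fixed order, and let $P$ project onto the span of those columns. Testing the inequality on $\ker P$ gives $\|(I-P)V\|\le1$. Projection does not increase singular values, so $\|(I-P)V\|_F^2\le K_2$. Put

$$E=\mathrm{diag}(\vartheta_{\mathcal S})^{-1/2}(I-P)V .$$

Now let $z$ have gap $G\le\Gamma^2$. By (5), for some $\|\xi\|\le1$,

$$u_{\mathcal S}(z)-u^*_{\mathcal S}=-M(w-w^*)=v'+\sqrt{2G}\,E\xi,\tag{12}$$

where $v'$ lies in the span of the columns $M_{:j}$, $j\in T$. Also $\|v'\|\le2\Gamma^2$, since $\|E\|\le\sqrt\Gamma$.

For every set of at most $32\Lambda K_2$ columns of $M$, take a $1/(4\Gamma)$-net of the ball of radius $2\Gamma^2$ in their span. Let $\mathcal V_{\mathcal S}$ be the union of these nets. It does not depend on the noise, and

$$\log|\mathcal V_{\mathcal S}|\le K_3:=C\Lambda^2K_2 .$$

**Step 3: the remainder is cheap to repair.** Condition also on $u^*_{\mathcal F}$. This fixes $E$ and leaves the law of the sample scores unchanged. For $v\in\mathcal V_{\mathcal S}$, put $\bar m_i=m_i(u_i^*+v_i)$ and

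$$\Xi_v=\sup_{\|\xi\|\le1}\sum_{i\in\mathcal S}\min\Big\{1,\frac{K_3(E\xi)_i^2}{\bar m_i}\Big\}.$$

For fixed $\xi$, the sum has mean at most $3\Lambda K_3$ by (11). The function $\min\{1,t^2\}$ is 2-Lipschitz. Symmetrization and contraction [23], with independent signs $\varepsilon_i$, give

$$\mathbb E\Xi_v\le3\Lambda K_3+4\sqrt{K_3}\ \mathbb E\Big\|\sum_i\frac{\varepsilon_iE_{i:}}{\sqrt{\bar m_i}}\Big\|
\le3\Lambda K_3+4\sqrt{3\Lambda K_2K_3}\le10\Lambda K_3 .$$

A supremum $\Xi$ of sums of $[0,1]$-valued functions of independent variables, one variable per term, is self-bounding. It therefore satisfies $\log\mathbb Ee^{\Xi}\le(e-1)\mathbb E\Xi$ [23, Theorem 6.12]. A union bound gives a third event:

$$\Xi_v\le C\Lambda K_3\quad\text{for all }v\in\mathcal V_{\mathcal S}.\tag{13}$$

Exchanging features and samples in Steps 2 and 3 gives a net $\mathcal V_{\mathcal F}$ and two more events.

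**Step 4: both sides together.** Return to the conditioning of Step 1. Both nets are deterministic. By (11), (F1), (F2) and a union bound, on a sixth event

$$\Phi\big(1/m(u^*+v)\big)\le9\Lambda^2K_1+2K_3+\log(6/\delta)\le CK_3\tag{14}$$

for all $v\in\mathcal V_{\mathcal F}\times\mathcal V_{\mathcal S}$.

Assume all six events, and take any $z$ with gap $G\le\Gamma^2$. Round $v'$ in (12) to a net point $v$, and write $r=\sqrt{2G}E\xi$. Margins are 1-Lipschitz and at least $1/\Gamma$, so

$$m_i(u_i(z))\ge\tfrac34\bar m_i-|r_i|\ge\tfrac12\bar m_i-r_i^2/\bar m_i .$$

Call $i$ exceptional if $K_3(E\xi)_i^2>\bar m_i$. Set $\tau_i'=0$ for exceptional $i$, and $\tau_i'=r_i^2/\bar m_i$ otherwise. Do the same for features.

By (13), there are at most $C\Lambda K_3$ exceptional coordinates, and $\|\tau'\|_1\le C_0\Lambda G$ for a constant $C_0\ge1$. Let $\tau=\tau'/(C_0\Lambda)$. Then $\|\tau\|_1\le G$, and on non-exceptional coordinates

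$$m(u(z))+\tau\ge\bar m/(2C_0\Lambda).$$

Remove the exceptional coordinates by (F4), and apply (F1) and (14) to the rest. This gives

$$\Phi\big(1/(m(u(z))+\tau)\big)\le C\Lambda^2K_3\le C\Lambda^7(D+\Lambda).\qquad∎$$

### A.5 Proof of Theorem 4

We need two subroutines. Their failure probabilities can be made $(\epsilon/\Gamma)^C$ at polylogarithmic cost. The first is a standard two-sided sketch in the style of [24].

**Lemma 7.** *Let $K\ge1$, and let the singular values of $V\in\mathbb R^{n\times d}$ satisfy $\sum_l\min\{1,s_l^2\}\le K$. In $O(1)$ passes and time $\tilde O(\mathrm{nnz}(V)+NK^2)$, one can compute the thin SVD of a matrix $\widehat V$ of rank $\tilde O(K)$ with $\|V-\widehat V\|\le\rho$.*

*Proof.* Let $r=\lceil CK/\rho^2\rceil$. If $r\ge\min\{n,d\}$, take $\widehat V=V$.

Otherwise we use a random matrix $S$ with $\tilde O(r)$ rows and $\tilde O(1)$ nonzeros per column. By [25], with high probability it preserves norms within a factor of 2 on any fixed subspace of dimension $r$. Splitting the SVD of a fixed matrix $E$ into blocks of $r$ terms gives

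$$\|SE\|^2\le4\big(\|E\|^2+\|E\|_F^2/r\big).\tag{15}$$

Let $U$ contain the top $r$ left singular vectors of $V$, and put $E=V-UU^\top V$. Then $\|E\|^2\le K/r$ and $\|E\|_F^2\le K$. By (15), the matrix

$$V-U(SU)^+SV=E-U(SU)^+SE$$

has squared spectral norm $O(K/r)$. Its squared Frobenius norm is $O(K)$, since the last term has rank at most $r$. If $Q$ is an orthonormal basis of the row space of $SV$, then $E'=V(I-QQ^\top)$ obeys the same bounds.

Draw a second sketch $S'$ for dimension $\max\{r,\mathrm{rank}\,Q\}$, and set $\widehat V^\top=Q(S'Q)^+S'V^\top$. Then

$$V^\top-\widehat V^\top=E'^\top-Q(S'Q)^+S'E'^\top$$

has norm $O(\sqrt{K/r})\le\rho$. Apart from $SV$ and $S'V^\top$, all computations involve matrices with one dimension $\tilde O(r)$. ∎

**Lemma 8.** *If $\widehat M$ has rank $r$, then (8) can be solved in time $\tilde O(\mathrm{nnz}(M)+N(r+1)^2)$.*

*Proof.* From the SVD, write $\Omega_{\mathcal S}^{1/2}\widehat M\Omega_{\mathcal F}^{1/2}=UV^\top$. Then $L=WJW^\top$, where

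$$W=\mathrm{diag}(V,U),\qquad J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$

The norm of $W$ is polynomially bounded in $\Gamma+\|q\|$. Define

$$\tilde h=h+\tfrac\rho2\|\cdot-z\|_\omega^2+\langle(A-L)z+q,\cdot\rangle,$$

$$x(p)=\nabla\tilde h^*(-Wp),\qquad F(p)=J^{-1}p-W^\top x(p).$$

The point $x(p)$ satisfies (8) with $e=WJF(p)$, so it suffices to make $F(p)$ small. The map $F$ is monotone, and each evaluation costs $O(Nr)$.

For $0<\nu<1$, the map $F_\nu(p)=F(p)+\nu p$ is $\nu$-strongly monotone and $\ell$-Lipschitz, with $\ell=2+\Gamma\|W\|^2$. Its zero satisfies $(J^{-1}+\nu I)p_\nu=W^\top x(p_\nu)$, so $\|p_\nu\|\le b:=\|W\|\sqrt N$.

If $\|F_\nu(p)\|\le\nu$, then $\|p-p_\nu\|\le1$ and $\|F(p)\|\le\nu(b+2)$. This is sufficient for an inverse-polynomial choice of $\nu$. Otherwise

$$\langle F_\nu(p),p-p_\nu\rangle\ge\nu\|F_\nu(p)\|^2/\ell^2>(\nu/\ell)^2\|F_\nu(p)\|.$$

Thus $F_\nu(p)$ separates $p$ from the ball of radius $(\nu/\ell)^2$ about $p_\nu$.

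The cutting-plane method of [26] takes a separation oracle for a convex subset of a box in dimension $2r$. It finds a point of the set or certifies that the set contains no ball of a specified radius. It uses $O(r)$ oracle calls and $O(r^3)$ further operations, up to logarithms of $r$ and of the ratio of the radii. Applied to our ball, it must query a point with $\|F_\nu(p)\|\le\nu$. Success is checkable, so it can be amplified by repetition. ∎

*Proof of Theorem 4.* Replace each zero $\mu_k$ by $\epsilon/N$. This changes the gap by at most $\epsilon/2$ and does not increase $D$. We may thus assume $\mu>0$, with $\Gamma/\epsilon$ in place of $\Gamma$ and target $\epsilon/2$.

By (9), the initial gap is at most $N\|A\|\le\Gamma^2$. Assume the event of Theorem 3, applied with $\delta/2$. We show that every round with $K\ge K_*$ succeeds.

*The weights.* Let $g=G/K$, and let $\mathcal T_t$ be the exact map in (7). Changing each weight by a factor of at most $a$ changes each $\Delta_k$ by a factor of at most $a$. Hence $\mathcal T_t$ is a $\frac12$-contraction in the metric $\|\log\omega-\log\omega'\|_\infty$. Let $\omega^t$ be its fixed point.

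Put $m^t=\max\{m,t\}$, and minimize

$$\Phi(1/\omega)+\|\omega-m^t\|_1/g\qquad\text{over }\omega\ge m^t .$$

A minimizer exists by coercivity. Since $\partial\Phi(1/\omega)/\partial\omega_k=-\Delta_k/\omega_k^2$, its first-order conditions say that it equals $\omega^t$. Comparison with $m^t+\tau$ from Theorem 3 gives

$$\Phi(1/\omega^t)\le2K,\qquad\|\omega^t-m^t\|_1\le2G.\tag{16}$$

At $t=\Gamma^2$ we have $\Delta(m^t)\le1$, so the initial weights equal $\omega^t$. Halving $t$ moves the fixed point by a factor of at most 4. An iterate within a factor of 16 of $\omega^t$ is therefore mapped to within $2\sqrt{64}=16$ of $\omega^{t/2}$, allowing for the error in $\Delta$. By induction and (F1), all iterates satisfy $\Phi(1/\omega)\le512K$.

Lemma 7, with parameter $1024K$, thus applies to $V=M_{1/\omega}$ at each iterate. For a sample $i$,

$$\Delta_i/\omega_i=V_{i:}(I+V^\top V)^{-1}V_{i:}^\top .$$

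This is within a factor of 2 of the squared norm of row $i$ of $V(I+\widehat V^\top\widehat V)^{-1/2}$. Multiplying by $\tilde O(1)$ Gaussian vectors estimates all these squared norms within another factor of 2. Features are treated symmetrically. This supplies the estimates used in the induction.

At the end $m^t=m$ and $\omega\le16\omega^t$. By (6) and (16), every feasible $y$ satisfies

$$\|y-z\|_\omega^2\le64Y(y,u(z))+96G.\tag{17}$$

*Progress.* The matrix $E=A-L$ is skew-symmetric, and $|\langle Ea,b\rangle|\le\rho\|a\|_\omega\|b\|_\omega$ for all $a,b$. Take $a=x-z$ and $b=y-z$. By (8), convexity of $h$, and (17),

$$\begin{aligned}
\mathrm{gap}(x,y)&\le\langle Ea-\rho\Omega a-e,\ a-b\rangle\\
&\le2\rho\|a\|_\omega\|b\|_\omega-\rho\|a\|_\omega^2+G/4\\
&\le\rho\|b\|_\omega^2+G/4\ \le\ Y(y,u(z))+G/2 .
\end{aligned}$$

Average this with (9) and maximize over $y$. The terms $Y(y,u(z))$ cancel, giving $G((z+x)/2)\le3G/4$.

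Consequently $K$ never exceeds $2K_*$, and there are $O(\log(\Gamma/\epsilon))$ rounds. Each uses $O(\Lambda)$ passes, $\tilde O(\mathrm{nnz}(M)+NK_*^2)$ time and $\tilde O(NK_*)$ memory. A union bound over the subroutine calls completes the proof. ∎

### A.6 Proof of Theorem 5

**(a)** By (5), $|u_k(z)-u_k^*|\le r:=\Gamma\sqrt{2\Gamma G(z)}$. Suppose that $u_k^*$ is more than $2r$ from all endpoints of the two intervals forming $Z_k$. Then the safe interval $u_k(z)\pm r$ contains no endpoint. It certifies either the kink occupied by $z_k^*$, or that $k$ is active with a specified sign.

Fix the other coordinates of $q$. Now $z_k^*$ is a $\Gamma$-Lipschitz function of $u_k^*$. By strong monotonicity, the rest of $z^*$ is a $\Gamma^2$-Lipschitz function of $z_k^*$. Hence $q_k=-u_k^*-(Az^*)_k$ is a $(1+\Gamma^4)$-Lipschitz function of $u_k^*$. For an interval $U$ it follows that

$$\Pr(u_k^*\in U)\le\Gamma(1+\Gamma^4)|U|.$$

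Theorem 4 with $\epsilon=\Gamma^{-C}$ and a union bound prove the claim.

**(b)** Replace every $\mu_k$ by $\eta=\Gamma^{-20}$, and let $z^*$ and $B$ refer to this regularized problem. Part (a), with $\Gamma^{20}$ in place of $\Gamma$, finds its pattern. By Theorem 2, $|B|=O(D+\Lambda)$ with high probability. We show that the pattern is also optimal for the LP.

Let $P$ and $Q$ be the symmetric and skew-symmetric parts of $(\eta I+A_{BB})^{-1}$. Then $P\succeq0$. Put $\chi_k=(P+QQ^\top)_{kk}$ for $k\in B$, and $\chi_k=0$ otherwise.

By Jacobi's identity, $1/j_T=\det(P+Q)_{TT}$ for $T\subseteq B$. This equals $P_{kk}$ for $T=\{k\}$, and is at least $Q_{kl}^2$ for $T=\{k,l\}$. Lemma 6(a) therefore gives, for every Borel set $U$,

$$\mathbb E\big[\chi_k\mathbf 1\{z_k^*\in U\}\big]\le\Gamma^3|U|.\tag{18}$$

As $s$ ranges over the singular values of $A_{BB}$, the eigenvalues of $P+QQ^\top$ are

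$$\frac\eta{\eta^2+s^2}+\frac{s^2}{(\eta^2+s^2)^2}\ge\min\Big\{\frac1{2\eta},\frac1{4s^2}\Big\}.$$

By (18), $\sum_k\chi_k\le\Gamma^7$ except with probability $\Gamma^{-3}$. In that case $A_{BB}$ is invertible and $\|A_{BB}^{-1}\|\le\Gamma^5$.

The eigenvalue bound also gives $\chi_k\ge1/(4\Gamma^2)$ on $B$. Hence

$$\Pr(k\in B,\ z_k^*\in U)\le4\Gamma^5|U|.$$

On the event that $z_k^*$ equals a given kink, $u_k^*+q_k$ depends only on the other coordinates of $q$. Hence

$$\Pr(k\notin B,\ u_k^*\in U)\le3\Gamma|U|.$$

Except with probability $2\Gamma^{-3}$, every active value is therefore at least $\Gamma^{-12}$ from the kinks, and every non-active score is at least $\Gamma^{-12}$ from $Z_k$.

Define $z'_B=z_B^*+\eta A_{BB}^{-1}z_B^*$, and $z'=z^*$ off $B$. Values and scores move by at most $\eta\Gamma^7<\Gamma^{-12}$. On $B$ we get $u_k(z')=\kappa_k\,\mathrm{sign}(z_k')$. Off $B$, the score stays in its component of $\mathbb R\setminus Z_k$, where $z_k^*$ also maximizes $u_kt-\kappa_k|t|$ over $[a_k,b_k]$.

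Thus $z'$ is an exact saddle point of the LP. It is obtained from the pattern by one linear system, in time $O(|B|^3)\le O(N|B|^2)$. The three events above fail with total probability at most $3\Gamma^{-3}\le\delta/3$. Allot $\delta/3$ each to part (a) and to the bound on $|B|$. ∎
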